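# The Price of a Discounted Posterior in Non-Stationary Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted algorithms for drifting linear bandits compress the past into one discounted posterior. Their best known dynamic regret is $\tilde O(d^{3/4}B^{1/4}T^{3/4})$, where $d$ is the dimension, $B$ the variation budget and $T$ the horizon. It has been open whether they can reach the lower bound $\Omega(d^{2/3}B^{1/3}T^{2/3})$. We show that, with history-dependent action sets, their optimal rate lies strictly between the two. Over all discount factors, all priors and all measurable rules for acting on the posterior, the minimax regret is of order
$$\min\{T,\ d^{5/7}B^{2/7}T^{5/7}\},$$
up to a factor $(\log d)^{2/7}$. The upper bound is attained by using the posterior variance as the exploration bonus. The lower bound constructs a slow drift that cancels, inside the posterior, all evidence that an action has become good. For monotone exploration rules, the same exponents of $B$ and $T$ persist under general weights and action sets fixed in advance.

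## 1 Introduction

In a non-stationary linear bandit, the reward parameter drifts while the learner estimates it. A common remedy is to discount old observations (Russac et al., 2019; Kim and Tewari, 2020; Wang et al., 2023). Werge et al. (2026) cast this as *Weighted Sequential Bayesian* (WSB) inference. They maintain one tempered Gaussian posterior and attach three exploration rules to it: UCB, randomized UCB and Thompson sampling. All three guarantees scale as $B^{1/4}T^{3/4}$.

The general lower bound scales as $B^{1/3}T^{2/3}$ (Cheung et al., 2019). Algorithms that restart and combine several learners attain these exponents (Wei and Luo, 2021; Hu et al., 2026). Touati and Vincent (2020) and Werge et al. (2026) ask whether forgetting alone can do so.

The Bayesian formulation separates the posterior from the rule that acts on it, and either could be responsible for the gap. We therefore ask how small the regret can be under the best possible rule. The gap of $(dT/B)^{1/12}$ turns out to split in two. A better rule removes a factor $(dT/B)^{1/28}$. No rule removes the remaining factor $(dT/B)^{1/21}$, up to a logarithm of $d$.

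**Contributions.**

- We prove a lower bound of order $d^{5/7}B^{2/7}T^{5/7}/(\log d)^{2/7}$ for every policy that acts on a discounted posterior (Theorem 1). The rule may be randomized, time-dependent and discontinuous.
- We show that sliding windows, periodic restarts and other weight shapes cannot improve the exponent $5/7$ for monotone rules, even with two actions fixed in advance (Theorem 2).
- We give an index policy on the WSB posterior with expected regret $O(d^{5/7}B^{2/7}T^{5/7})$, with no logarithmic factor (Theorem 3 and Corollary 1).

**Table 1.** Leading terms of the dynamic regret with changing action sets.

| POLICIES | REGRET |
|---|---|
| LB-WeightUCB (Wang et al., 2023), WSB-LinUCB (Werge et al., 2026) | $\tilde O(d^{3/4}B^{1/4}T^{3/4})$ |
| WSB-LinVar (**this paper**, Algorithm 1) | $O(d^{5/7}B^{2/7}T^{5/7})$ |
| Every posterior policy (**this paper**, Theorem 1) | $\tilde\Omega(d^{5/7}B^{2/7}T^{5/7})$ |
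| Restarted ensemble (Hu et al., 2026) | $\tilde O(d^{5/6}B^{1/3}T^{2/3})$ |
| Every policy (Cheung et al., 2019) | $\Omega(d^{2/3}B^{1/3}T^{2/3})$ |

**Notations.** We write $\|x\|$ for the Euclidean norm, $\|x\|_M^2=x^\top Mx$, and $\preceq$ for the positive semi-definite order. TV denotes total variation distance. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

## 2 Background

### 2.1 Problem Formulation

An *environment* fixes parameters $\theta_1,\dots,\theta_T$ in the unit ball of $\mathbb R^d$ before play begins, subject to $\sum_{t<T}\|\theta_{t+1}-\theta_t\|\le B$. In round $t$ it presents a finite nonempty subset $\mathcal X_t$ of the unit ball, which may depend on earlier rounds. The learner picks $X_t\in\mathcal X_t$ and observes
$$r_t=\langle X_t,\theta_t\rangle+\varepsilon_t,$$
where $\varepsilon_t$ is $1$-sub-Gaussian given the past and $X_t$. With $X_t^*$ an optimal action in round $t$, the dynamic regret is
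$$R_T=\sum_{t=1}^T\langle X_t^*-X_t,\theta_t\rangle .$$
The learner knows $d$, $B$ and $T$. All our lower bounds use independent $\mathcal N(0,1)$ noise. We say that a round *forces* $x$ if $\mathcal X_t=\{x\}$, and that it is *idle* if it forces $0$.

### 2.2 Weighted Posteriors

For a discount factor $\gamma\in(0,1]$, define the *state* $(G_t,b_t)$ by
$$G_t=\sum_{s\le t}\gamma^{t-s}X_sX_s^\top,\qquad b_t=\sum_{s\le t}\gamma^{t-s}X_sr_s .$$
We call $H=1/(1-\gamma)\in(1,\infty]$ the *memory* and put $\bar H=\min\{H,T\}$.

The tempered Gaussian likelihood is proportional to $\exp(\langle b_t,\theta\rangle-\frac12\|\theta\|_{G_t}^2)$. The posterior under any prior is therefore a function of the state. The prior $\mathcal N(\mu_0,\Sigma_0)$ gives the WSB posterior $\mathcal N(\mu_t,\Sigma_t)$, where
$$\Sigma_t^{-1}=\Sigma_0^{-1}+G_t,\qquad \mu_t=\Sigma_t(\Sigma_0^{-1}\mu_0+b_t).\tag{1}$$

### 2.3 Exploration with Weighted Posteriors

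**Regret guarantees.** Early analyses of forgetting claimed the rate $T^{2/3}$. Zhao and Zhang (2021) showed that a matrix inequality behind them fails, because an ill-conditioned design can amplify drift. The corrected rate is $T^{3/4}$, which also appears in the recent discounted mirror descent method of Lee and Oh (2026). Our lower bounds exploit this amplification.

Outside the weighted family, Hu et al. (2026) obtain $\tilde O(d\sqrt T+d^{5/6}B^{1/3}T^{2/3})$ for history-dependent action sets and a fixed parameter path. They state this for bounded rewards and note that clipping extends it to sub-Gaussian noise.

**Related ideas.** Linear smoothers are suboptimal for estimating signals of bounded variation in squared error (Donoho and Johnstone, 1998; Baby and Wang, 2019). Theorem 1 is similar in spirit, but our learner also chooses the design and may process its statistics nonlinearly. An index with a variance bonus was derived for stationary linear bandits by Hung et al. (2021), from reward-biased maximum likelihood. Algorithm 1 applies that form of index to the discounted posterior.

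## 3 Limits of the Discounted Posterior

**Definition 1.** A *posterior policy* consists of a discount factor $\gamma\in(0,1]$, an independent random seed $\omega$, and measurable maps $\pi_t$ such that
$$X_t=\pi_t(G_{t-1},b_{t-1},\mathcal X_t,\omega).$$
All of these may depend on $d$, $B$ and $T$.

The class contains LB-WeightUCB and the three exponentially weighted algorithms of Werge et al. (2026), under every tuning. It also contains every other rule computed from such a posterior, for any prior and temperature.

**Theorem 1.** *Let $d\ge3$ and $B\ge1$. For every posterior policy there is an environment with*
$$\mathbb E R_T\ge c\min\Big\{T,\ \frac{d^{5/7}B^{2/7}T^{5/7}}{(\log d)^{2/7}}\Big\}.$$

The theorem follows from two lemmas. The first charges the policy for forgetting quickly, and the second for forgetting slowly.

**Lemma 1 (Short memory).** *Let $d\ge3$. For every posterior policy there is a stationary environment with*
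$$\mathbb ER_T\ge cT\min\Big\{1,\ \frac{d}{\sqrt{\bar H\log d}}\Big\}.$$

**Lemma 2 (Long memory).** *There is a universal constant $C_0$ with the following property. Let $d\ge3$ and $B\ge1$. For every posterior policy and every integer $\ell$ with $C_0d\le\ell\le\bar H/C_0$, there is an environment with*
$$\mathbb ER_T\ge c\min\{dT/\ell,\ B\bar H\sqrt\ell\}.$$

The proofs are in Appendix B.

### 3.1 Proof Sketch of Lemma 2

Time is divided into blocks of order $\ell$ rounds. In each block the policy may try each of about $d$ actions once. In a stationary environment all of them are bad, so trying them regularly costs $dT/\ell$. In a drifting environment one of them becomes good. We make the two cases hard to tell apart from the state, using three devices.

*Erasing choices.* An arbitrary policy could store information in the digits of $G_t$ through its choice of actions. To prevent this, the environment follows the choices with forced plays that bring every action to a prescribed total weight. The law of the state at the end of a block then does not depend on the policy.

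*Cancelling evidence.* The good action is now played in every block, so its rewards would soon move the posterior. The environment therefore forces $\ell$ further actions per block. It perturbs their features and their mean rewards in opposite directions, each by order $\ell^{-1/2}$. The resulting negative covariance cancels the evidence exactly. These perturbations need to reverse only once in order $\bar H$ rounds, so the budget sustains them for order $B\bar H\sqrt\ell$ rounds.

*Hiding the remainder.* The perturbations also shift two weighted averages slightly. Random offsets, drawn once before play, conceal these shifts.

### 3.2 General Weights

Werge et al. (2026) also allow non-exponential weights. Replace $\gamma^{t-s}$ in the state by any deterministic array with $0\le w_{1,t}\le\dots\le w_{t,t}$ and $w_{t,t}>0$, and take a prior $\mathcal N(0,\lambda^{-1}I)$ with any $\lambda>0$.

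Call a posterior policy for this state *monotone* if it behaves as follows on action sets $\{0,x\}$. Given the past, it plays $x$ with probability $p_t(m,v)$, where $m=\langle x,\mu_{t-1}\rangle$ and $v=\|x\|^2_{\Sigma_{t-1}}$, and

- $p_t$ is nondecreasing in $m$;
- $p_t$ is nondecreasing in $v$ when $m<0$;
- $p_t\ge1/2$ when $m>0$.

UCB with deterministic radii, Gaussian randomized UCB, Thompson sampling, $\epsilon$-greedy and Algorithm 1 are all monotone.

**Theorem 2.** *Let $d\ge2$, $B\ge1$ and $T\ge C$. For all weights and priors as above and every monotone policy, there is an environment, with action sets of size at most two fixed in advance, in which*
$$\mathbb ER_T\ge\frac{c}{\sqrt{\log T}}\min\Big\{\frac{T}{\log T},\ B^{2/7}T^{5/7}\Big\}.$$

The proof is in Appendix C.

## 4 Algorithm

A bonus proportional to the posterior variance attains the rate of Theorem 1.

> **Algorithm 1: WSB-LinVar**
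>
> **Require:** memory $H\ge2$. Set $\gamma=1-1/H$, $\mu_0=0$ and $\Sigma_0=I$.
>
> For each round $t\ge1$:
> 1. Receive $\mathcal X_t$.
> 2. Play $X_t\in\arg\max_{x\in\mathcal X_t}\big\{\langle x,\mu_{t-1}\rangle+\sqrt H\,\|x\|^2_{\Sigma_{t-1}}\big\}$ and observe $r_t$.
> 3. Set $G_t=\gamma G_{t-1}+X_tX_t^\top$ and $b_t=\gamma b_{t-1}+X_tr_t$, and compute $(\mu_t,\Sigma_t)$ from (1).

Drift biases the estimated reward of $x$ by at most a multiple of $\|x\|_{\Sigma_{t-1}}$, but the multiple is unknown and varies over time. A quadratic bonus absorbs any such multiple, at a cost found by completing the square.

**Theorem 3.** *In every environment, Algorithm 1 satisfies*
$$\mathbb ER_T\le\frac{26\,dT}{\sqrt H}+12\,d\sqrt H\log(1+H)+3BH^{5/4}.$$

**Corollary 1.** *Let $d\ge3$ and $B\ge1$. Let $\mathfrak R$ be the infimum over posterior policies of the worst-case expected regret. Then*
$$c\min\Big\{T,\frac{d^{5/7}B^{2/7}T^{5/7}}{(\log d)^{2/7}}\Big\}\le\mathfrak R\le C\min\big\{T,\ d^{5/7}B^{2/7}T^{5/7}\big\}.$$
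*Algorithm 1 with $H=\max\{2,(dT/B)^{4/7}\}$ attains the upper bound.*

The proofs are in Appendix D. In every fixed dimension, the two bounds agree up to a constant.

## 5 Conclusion

With history-dependent action sets, a single discounted posterior supports regret $B^{2/7}T^{5/7}$ and no better. This improves on the known guarantees for weighted algorithms, but remains polynomially worse than the $B^{1/3}T^{2/3}$ available to unrestricted learners. An optimal method must therefore retain more than this posterior, or update it differently.

Our lower bounds do not cover a single fixed action set, data-dependent weights, or additional statistics such as the second matrix of Russac et al. (2019). The dependence on $d$ in Lemma 1 uses exponentially many actions. Whether the factor $(\log d)^{2/7}$ can be removed remains open.

---

## A SOME TECHNICAL PROPOSITIONS

**Proposition A.1.** *Let $v_s$ be bounded and $\mathcal F_{s-1}$-measurable. Let $\varepsilon_s$ be $\mathcal F_s$-measurable and $\mathcal N(0,1)$ given $\mathcal F_{s-1}$. If $V=\sum_{s\le t}v_sv_s^\top$ is deterministic, then $\sum_{s\le t}v_s\varepsilon_s\sim\mathcal N(0,V)$.*

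*Proof.* For every $y$, iterated conditioning gives
$$\mathbb E\exp\Big(\sum_{s\le t}\big[\langle y,v_s\rangle\varepsilon_s-\tfrac12\langle y,v_s\rangle^2\big]\Big)=1.$$
The moment generating function of the sum is therefore $\exp(\frac12y^\top Vy)$. ∎

**Proposition A.2.** *Let $0<w\le p\le q$ and $p-w\le q-p$. There are $A\in[0,2]$ and $A'\in[0,1]$ with*
$$w=Ap-A'q,\qquad w^2=Ap^2-A'q^2 .$$

*Proof.* If $p=q$, then $w=p$, and we take $(A,A')=(1,0)$. Otherwise take
$$A=\frac{w(q-w)}{p(q-p)},\qquad A'=\frac{w(p-w)}{q(q-p)}.$$
Substitution gives both identities, and the hypotheses give the ranges. ∎

**Proposition A.3.** *For $\beta\in(0,1]$ and reals $z_1,z_2,\dots$, put $\bar z_0=Q_0=0$ and*
$$N_j=\sum_{l\le j}\beta^{j-l},\qquad \bar z_j=\frac1{N_j}\sum_{l\le j}\beta^{j-l}z_l,\qquad Q_j=\sum_{l\le j}\beta^{j-l}(z_l-\bar z_j)^2 .$$
*Then*
$$\bar z_j=\bar z_{j-1}+\frac{z_j-\bar z_{j-1}}{N_j},\qquad Q_j=\beta Q_{j-1}+\Big(1-\frac1{N_j}\Big)(z_j-\bar z_{j-1})^2 .$$

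*Proof.* This is the standard pooling formula. It merges a group with weight $N_j-1$, mean $\bar z_{j-1}$ and sum of squares $\beta Q_{j-1}$ with one point of weight $1$. ∎

## B LOWER BOUNDS FOR POSTERIOR POLICIES

### B.1 Proof of Lemma 1

We repeatedly erase the state and then apply the usual hypercube argument (Lattimore and Szepesvári, 2020, Chapter 24).

Suppose first that $\gamma<1$. Put
$$n_1=\lceil H\log(16d)\rceil,\qquad h=\lceil H/d\rceil,\qquad n=2n_1+2hd .$$
Then $\gamma^{n_1}\le1/(16d)$ and $n\le C(H\log d+d)$. Assume for now that $2n\le T$. The parameter is a constant $\theta$, drawn uniformly from $\{\pm\Delta\}^d$, where $\Delta=\min\{d^{-1/2},\frac1{10}\sqrt{d/n}\}$.

At all times $G_t\preceq HI$ and $\mathbb E\|b_t-G_t\theta\|^2\le H$. The environment repeats the following cycle of $2n$ rounds, and leftover rounds are idle. Below, $l(j)\in\{1,\dots,d\}$ is the residue of $j$ modulo $d$.

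1. Stay idle for $n_1$ rounds. Afterwards $G=\sum_l\lambda_lv_lv_l^\top$ with orthonormal $v_l$ and $0\le\lambda_l\le h$.
2. For $j=1,\dots,hd$, force $\gamma^{j/2}(1-\lambda_{l(j)}/h)^{1/2}v_{l(j)}$. Afterwards $G=\gamma^{hd}hI$.
3. Stay idle for $n_1$ rounds. Afterwards $G=gI$ for a deterministic $g\le h$, and $b=g\theta+\xi$ with $\mathbb E\|\xi\|\le\sqrt H/(16d)$.
4. For $j=1,\dots,hd$, force $\gamma^je_{l(j)}$.
5. Offer $\{\pm d^{-1/2}\}^d$ for $n$ rounds.

After phase 4, $G$ is deterministic and does not depend on $\theta$. Moreover,
$$\gamma^{-hd}b=M\theta+\xi+Z,$$
where $M$ is a deterministic diagonal matrix with $0\preceq M\preceq2hI$, and $Z\sim\mathcal N(0,hI)$ is independent of $(\theta,\xi,\omega)$. Deleting $\xi$ changes the law of $(\theta,b,\omega)$ by at most $\mathbb E\|\xi\|/(2\sqrt h)\le1/32$ in TV.

With $\xi$ deleted, phase 5 is an $n$-round bandit problem with one side observation drawn from $\mathcal N(M\theta,hI)$. For two parameters that differ in one coordinate, the chain rule bounds the Kullback–Leibler divergence by
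$$8h\Delta^2+2n\Delta^2/d\le6n\Delta^2/d\le0.06 .$$
By Pinsker's inequality, their TV distance is below $0.18$. In the actual environment, each coordinate of each phase-5 action therefore has the wrong sign with probability at least $0.41-1/32\ge3/8$.

A wrong sign costs $2\Delta/\sqrt d$, and at least $T/4$ rounds belong to phase 5. Hence some $\theta$ gives
$$\mathbb ER_T\ge\tfrac3{16}T\Delta\sqrt d\ge cT\min\{1,d/\sqrt n\}.$$
Here $H=\bar H$, so the claim follows.

If $\gamma=1$ or $2n>T$, run phase 5 alone for all $T$ rounds, with $T$ in place of $n$. The same argument gives $cT\min\{1,d/\sqrt T\}$. In this case $T\le C(\bar H\log d+d)$, and the claim follows again. ∎

### B.2 Proof of Lemma 2

Let $\Delta=1/20$. Let $\eta\in(0,1)$ be a small universal constant, fixed in Step 4, and put
$$\chi=6\Delta/\eta,\qquad\delta=2/\sqrt\ell .$$
Choose $C_0\ge64$ so large that $\ell\ge C_0d$ implies $\chi\delta\le1/100$ and $\delta\sqrt d\le1/20$.

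Let $k=d-2$, let $e_0,e_1,\dots,e_k,f$ be an orthonormal basis, and put $x_i=(f+e_i)/3$ for $1\le i\le k$. Before play, draw two independent offsets:

- $a\perp e_0$, whose $d-1$ coordinates are independent and uniform on $[-\frac1{4\sqrt d},\frac1{4\sqrt d}]$;
- $\phi$, uniform on $[-\frac18,\frac18]$.

Put $u=e_0/2+a$. We bound the regret averaged over $(u,\phi)$. Some fixed value of the offsets then gives the same bound.

**Step 1: blocks.** A block has $n=2\ell+2k$ rounds, so $n\le4\ell\le\bar H/16$. There are $J_0=\lfloor T/n\rfloor$ blocks, and leftover rounds are idle. At the end of a block, its $s$-th round has weight $w_s=\gamma^{n-s}\in[\frac12,1]$. Put $p_i=w_{\ell+i}$ and $q_i=w_{2\ell+k+i}$.

A block is specified by a constant parameter, numbers $\kappa_1,\dots,\kappa_k\in[2,3]$, and an action that we call the *carrier*. It has four phases.

1. For $\ell$ rounds, offer $0$ together with those $x_i$ not yet played in this block.
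2. For $i=1,\dots,k$, force $\sqrt{\kappa_i-A_i}\,x_i$.
3. Force the carrier for $\ell$ rounds.
4. For $i=1,\dots,k$, force $\sqrt{A_i'}\,x_i$.

If $x_i$ was not played in phase 1, set $A_i=A_i'=0$. If it was played in round $\tau$, take $(A_i,A_i')$ from Proposition A.2 with $(w,p,q)=(w_\tau,p_i,q_i)$. The proposition applies because $w_s$ is nondecreasing and convex in $s$, and $\ell+i-\tau\le\ell+k$.

Whatever the policy does, the multiples of $x_i$ played in phases 1, 2 and 4 then satisfy
$$\sum w_sX_sX_s^\top=\kappa_ip_i\,x_ix_i^\top,\qquad\sum w_s^2X_sX_s^\top=\kappa_ip_i^2\,x_ix_i^\top.\tag{B.1}$$

Let $W\in[\ell/2,\ell]$ and $\tilde W\le\ell$ be the sums of $w_s$ and $w_s^2$ over phase 3. We use the notation of Proposition A.3 with $\beta=\gamma^n$.

**Step 2: environments.** In *environment $0$*, every block has all $\kappa_i=3$, carrier $u$, and parameter
$$\theta=-3\Delta f+2(\phi+3\Delta\langle a,f\rangle)e_0 .$$
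Each $x_i$ has mean reward $-\Delta$, and the carrier has mean reward $\phi$.

Define
$$m=\Big\lfloor\frac{\bar H}{8n}\Big\rfloor,\qquad J=\min\Big\{\Big\lfloor\frac{J_0}2\Big\rfloor,\Big\lfloor\frac{Bm}{12\chi\delta}\Big\rfloor\Big\}.$$
Then $m\ge2$, $m\ell\ge\bar H/64$ and $J_0\ge8m$. Consequently $J\ge1$ and
$$J\ell\ge c\min\{T,B\bar H\sqrt\ell\}.\tag{B.2}$$
A *window* is a set $\mathcal J$ of $J$ consecutive blocks among the last $\lfloor J_0/2\rfloor$. Every block $j$ of a window has $N_j\ge N_{2m}\ge2m(1-2mn/H)\ge m$.

Fix a window $\mathcal J$ and an index $i$. Put $z_j=0$ before the window. For $j\in\mathcal J$, define
$$z_j=\bar z_{j-1}+s_j\delta_j,\qquad\delta_j=\Big(\frac{p_i}{W(1-1/N_j)}\Big)^{1/2}\le\delta,$$
where the sign $s_j$ starts at $+1$ and reverses after every $m$ blocks.

*Environment $(i,\mathcal J)$* agrees with environment $0$ before the window. In block $j\in\mathcal J$ it has $\kappa_i=3-\eta^2$, all other $\kappa_h=3$, carrier $u+\eta z_jx_i$, and parameter
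$$\theta=v+2(\phi-\langle a,v\rangle-\chi z_j)e_0,\qquad v=3\Delta(2e_i-f).$$
Now $x_i$ has mean reward $+\Delta$, while every other $x_h$ still has mean reward $-\Delta$. The carrier has mean reward $\phi-gz_j$, where
$$g=\chi-\eta\Delta\in(0,\chi),\qquad\eta g=(6-\eta^2)\Delta.\tag{B.3}$$
After the window, the parameter is frozen and all rounds are idle.

**Step 3: the environments are admissible.** By Proposition A.3,
$$\bar z_j=\sum_{l\in\mathcal J,\ l\le j}s_l\delta_l/N_l .$$
The numbers $\delta_l/N_l$ are nonincreasing and at most $\delta/m$. The partial sums of the signs lie in $[0,m]$. Summation by parts gives
$$0\le\bar z_j\le\delta,\qquad|z_j|\le2\delta.\tag{B.4}$$
Since $\|a\|\le1/4$, $\|v\|\le0.34$ and $\chi\delta\le1/100$, all actions and parameters lie in the unit ball.

We next bound the variation of $(z_j)$. Entering the window costs at most $\delta$. Inside it, $\bar z_{j-1}$ has variation at most $J\delta/m$. Since $\delta_j$ is nonincreasing, $s_j\delta_j$ has variation at most $\delta+2J\delta/m$. The total is at most $\delta(2+3J/m)$.

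Apart from the term in $z_j$, the parameter changes only once, by at most $9\Delta$. Its variation is therefore at most
$$9\Delta+2\chi\delta(2+3J/m)\le\tfrac12+\tfrac B2\le B .$$

**Step 4: the states are close in law.** Consider the end of a block $j$, no later than the end of the window. We claim that the laws of $(G,b,\omega)$ in environments $0$ and $(i,\mathcal J)$ are within $1/4$ in TV.

Condition on $(u,\phi,\omega)$, and write $b=b^{\rm sig}+\sum_s\gamma^{t-s}X_s\varepsilon_s$ with $t=jn$. The parameter is constant within each block. By (B.1), the quantities $G$, $b^{\rm sig}$ and $\tilde G=\sum_s\gamma^{2(t-s)}X_sX_s^\top$ are deterministic and do not depend on $\omega$. Proposition A.1 gives $b\sim\mathcal N(b^{\rm sig},\tilde G)$. In particular, the state is independent of $\omega$ in both environments.

Put $\tilde N_j=\sum_{l\le j}\beta^{2(j-l)}$. In environment $0$,
$$\begin{aligned}
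G&=N_j\Big(Wuu^\top+3\sum_hp_hx_hx_h^\top\Big),\\
b^{\rm sig}&=N_j\Big(W\phi u-3\Delta\sum_hp_hx_h\Big),\\
\tilde G&=\tilde N_j\Big(\tilde Wuu^\top+3\sum_hp_h^2x_hx_h^\top\Big).
\end{aligned}\tag{B.5}$$

In environment $(i,\mathcal J)$, put
$$\bar u=u+\eta\bar z_jx_i,\qquad\bar\phi=\phi-g\bar z_j,\qquad y_l=z_l-\bar z_j,\qquad M_j=\sum_{l\in\mathcal J,\ l\le j}\beta^{j-l}.$$
The carrier of block $l\le j$ is $\bar u+\eta y_lx_i$, and its mean reward is $\bar\phi-gy_l$. We have $\sum_{l\le j}\beta^{j-l}y_l=0$. Proposition A.3 and the choice of $\delta_l$ give $WQ_j=p_iM_j$. The carriers therefore contribute
$$N_jW\bar u\bar u^\top+\eta^2p_iM_j\,x_ix_i^\top\ \text{ to }G,\qquad N_jW\bar\phi\bar u-\eta gp_iM_j\,x_i\ \text{ to }b^{\rm sig}.$$
By (B.1), the multiples of $x_i$ contribute
$$p_i(3N_j-\eta^2M_j)\,x_ix_i^\top\ \text{ to }G,\qquad p_i\Delta\big(-3N_j+(6-\eta^2)M_j\big)x_i\ \text{ to }b^{\rm sig}.$$
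By (B.3), all terms in $M_j$ cancel. Thus $G$ and $b^{\rm sig}$ are given *exactly* by (B.5), with $(\bar u,\bar\phi)$ in place of $(u,\phi)$.

The matrix $\tilde G$ equals its expression in (B.5) at $\bar u$, plus
$$E=\sum_{l\le j}\beta^{2(j-l)}\Big[\eta\tilde Wy_l(\bar ux_i^\top+x_i\bar u^\top)+\eta^2\big(\tilde Wy_l^2-p_i^2\mathbf 1\{l\in\mathcal J\}\big)x_ix_i^\top\Big].$$
The vectors $(\tilde N_j\tilde W)^{1/2}\bar u$ and $(3\tilde N_j)^{1/2}p_hx_h$, $1\le h\le k$, are linearly independent. Use them as a basis of their span. The expression in (B.5) at $\bar u$ becomes the identity matrix, and $E$ is supported on one $2\times2$ block.

We have $|y_l|\le3\delta$, $\tilde W\delta^2\le4$ and $p_i\ge1/2$. So the off-diagonal entries of this block are at most $7\eta$ in absolute value, and its diagonal entries are at most $48\eta^2$. Fix $\eta$ so small that $\mathrm{TV}(\mathcal N(0,I_2),\mathcal N(0,I_2+E'))\le1/8$ for every symmetric $2\times2$ matrix $E'$ with these bounds. This choice is universal and does not depend on $C_0$.

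It remains to compare the offsets. The pair $(\bar u,\bar\phi)$ is a deterministic translate of $(u,\phi)$. By (B.4), two coordinates of $a$ move by at most $\delta/3$ each, and $\phi$ moves by at most $\chi\delta$. The two uniform laws are therefore within $\frac43\delta\sqrt d+4\chi\delta\le1/8$ in TV. The triangle inequality proves the claim.

**Step 5: regret.** Let $F_{ij}$ be the event that $x_i$ is not played in phase 1 of block $j$.

Take $j\in\mathcal J$, and start this block in both environments from the same state and seed, with the same noise. The action sets, actions and rewards of phase 1 agree until $x_i$ is chosen, whatever the offsets are. So the conditional probability of $F_{ij}$ is the same function of the state and seed in both environments. Step 4 gives
$$\mathbb P_{i,\mathcal J}(F_{ij})\ge\mathbb P_0(F_{ij})-\tfrac14 .$$

Choose disjoint windows that together cover at least $J_0/5$ blocks. There are two cases.

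Suppose that $\sum_{j\in\mathcal J}\mathbb P_0(F_{ij})<J/2$ for each of these windows and each $i$. In environment $0$, every play of an $x_i$ in phase 1 costs $\Delta$. The regret there is at least $\Delta kJ_0/10\ge c\,dT/\ell$.

Otherwise, some pair $(i,\mathcal J)$ has $\sum_{j\in\mathcal J}\mathbb P_{i,\mathcal J}(F_{ij})\ge J/4$. In that environment, on $F_{ij}$, each of the $\ell$ rounds of phase 1 costs at least $\Delta$. The regret is at least $\Delta\ell J/4$.

Now (B.2) and $dT/\ell\le T$ complete the proof. ∎

### B.3 Proof of Theorem 1

Put
$$\rho=\frac1{2C_0}\min\Big\{1,\Big(\frac{d^{5/2}B}{T\log d}\Big)^{2/7}\Big\},\qquad H_*=\frac{d^2}{\rho^2\log d}.$$
It suffices to show regret at least $c\rho T$. If $\bar H\le H_*$, this follows from Lemma 1.

If $\bar H>H_*$, take $\ell=\lceil d/\rho\rceil$. Then $C_0d\le\ell\le2d/\rho\le H_*/C_0$, so Lemma 2 applies. Its two terms satisfy
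$$\frac{dT}{\ell}\ge\frac{\rho T}2,\qquad B\bar H\sqrt\ell\ge\frac{Bd^{5/2}}{\rho^{5/2}\log d}\ge\rho T .\qquad∎$$

## C LOWER BOUND FOR GENERAL WEIGHTS

*Proof of Theorem 2.* We work in the plane spanned by $e_1$ and $e_2$. Put $L=\log T$ and
$$\rho=\min\{10^{-6}/L,\ (B/T)^{2/7}\}.$$
It suffices to show regret at least $c\rho T/\sqrt L$.

For $t\ge2$, define
$$W_t=\sum_{s<t}w_{s,t-1},\qquad P_t(s)=\frac{w_{s,t-1}}{W_t},\qquad\sigma_t^2=\sum_{s<t}P_t(s)^2 .$$
Assign round $t$ to the first of the following classes whose condition it meets:

1. $\sigma_t>\rho/(300\sqrt L)$;
2. $\lambda>\rho W_t$;
3. $p_t\big(-\frac14,\frac1{3\rho W_t}\big)\ge\rho$;
4. none of the above.

Some class contains a set $\mathcal T$ of at least $T/10$ rounds of equal parity. Call the rounds of the other parity *auxiliary*. For $t\in\mathcal T$, round $t-1$ is auxiliary and $P_t$ is nondecreasing, so the auxiliary rounds have $P_t$-mass at least $1/2$. Rounds not specified below are idle.

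Outside class 1, the sub-Gaussian tail bound gives, for any predictable $c_s\in[-1,1]$,
$$\Big|\sum_{s<t}P_t(s)c_s\varepsilon_s\Big|\le\frac\rho{100}\quad\text{with probability at least }1-2T^{-4}.\tag{C.1}$$

**Class 1: the posterior is too noisy.** Offer $\{\pm e_1\}$ in every round. Let $\theta=\pm\Delta e_1$ with a uniform sign, where $\Delta=\rho/(600\sqrt L)$. The Gram matrix is deterministic, and $\langle b_{t-1},e_1\rangle/W_t\sim\mathcal N(\pm\Delta,\sigma_t^2)$ independently of the seed. For $t\in\mathcal T$ these two laws are within $1/2$ in TV, so the policy errs with probability at least $1/4$. The regret is at least $c\rho T/\sqrt L$.

**Class 2: the prior is too strong.** Force $y=(e_1+\rho e_2)/2$ in auxiliary rounds. On $\mathcal T$, offer $\{0,x\}$ with $x=(e_1-\rho e_2)/2$. Take $\theta=(\rho/4,1/2)$, so that $y$ and $x$ have mean rewards $3\rho/8$ and $-\rho/8$.

At $t\in\mathcal T$, let $n_y,n_x$ be the weighted numbers of plays of $y$ and $x$, and let $S_y,S_x$ be their weighted reward sums. Then $n_x\le n_y$ and $W_t/2\le n_y\le W_t$. Inverting the $2\times2$ precision matrix shows that $\langle x,\mu_{t-1}\rangle$ has the sign of $S_y+\kappa S_x$, where
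$$\kappa=\frac{1+\rho^2+n_y\rho^2/\lambda}{1-\rho^2}\in[1,2].$$
By (C.1), with probability at least $1-4T^{-4}$,
$$S_y+\kappa S_x\ge\rho n_y/8-3\rho W_t/100>0 .$$
The policy then plays $x$ with probability at least $1/2$. The regret is at least $c\rho T$.

**Class 3: the policy explores too much.** Force $\sqrt\rho\,e_2$ in auxiliary rounds, offer $\{0,e_2\}$ on $\mathcal T$, and take $\theta=-e_2/8$. Let $N$ be the total number of plays of $e_2$. Let $n_t$ be the $P_t$-mass of these plays before round $t$.

At $t\in\mathcal T$, the Gram entry of $e_2$ lies between $\rho W_t/2$ and $(\rho+n_t)W_t$. On the event (C.1), the posterior mean of $\langle e_2,\theta\rangle$ is therefore at least $-\frac18-\frac1{50}\ge-\frac14$. If also $n_t\le\rho$, its variance is at least $1/(3\rho W_t)$. By monotonicity, $e_2$ is then played with probability at least $\rho$.

At most $N/\rho$ rounds have $n_t>\rho$, by the following form of the Hardy–Littlewood maximal inequality. The law $P_t$ is a mixture of uniform laws on intervals ending at $t-1$. So if $n_t>\rho$, the plays have density above $\rho$ in one such interval. Selecting these intervals greedily from the right gives disjoint intervals that cover all such points $t-1$. Their total length is at most $N/\rho$.

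It follows that $\mathbb EN\ge\rho(|\mathcal T|-\mathbb EN/\rho-1)$. The regret is $\mathbb EN/8\ge c\rho T$.

**Class 4: the policy explores too little.** We first choose a time scale. Fix $t\in\mathcal T$, and call $t-s$ the lag of round $s$. By Cauchy–Schwarz, lags up to $8L/\rho^2$ have $P_t$-mass at most $1/2$. Hence some range of lags $(4h,8h]$ has mass at least $1/(4L)$, where $h\ge L/\rho^2$ is a power of two. By monotonicity of the weights, $t>4h$ and
$$P_t(t-j)\ge\frac1{16hL}\qquad(1\le j\le4h).\tag{C.2}$$
There are at most $2L$ possible values of $h$, so one value serves at least $T/(20L)$ rounds of $\mathcal T$.

Put $\delta=\sqrt{640\rho L}\le1/16$ and $T_1=\min\{T,\lfloor Bh/(8\delta)\rfloor\}$. Some interval of length at most $T_1$ contains a set $\mathcal T'$ of at least $T_1/(40L)$ of these rounds. Extend the interval $4h$ rounds into the past, stopping at round $1$.

On the extended interval, let $\zeta_s=\pm1$ alternate in runs of length $h$. Take $\theta_s=(-\delta\zeta_s,1/2)$, and force $y_s=(e_1+\delta\zeta_se_2)/2$ in its auxiliary rounds. Offer $\{0,e_2\}$ on $\mathcal T'$. The parameter does not move outside the extended interval, so its variation is at most $2\delta(T_1/h+4)\le B$. Although $e_2$ has mean reward $1/2$, the forced actions satisfy
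$$\langle y_s,\theta_s\rangle=\langle y_s,-e_2/2\rangle .$$

Fix $t\in\mathcal T'$. Let $V$ be the planar posterior precision computed from the forced rounds alone. Let $m_0$ and $v_0$ be the corresponding posterior mean and variance of the second coordinate. The last $4h$ rounds contain $h$ auxiliary rounds of each sign. So (C.2) gives $V\succeq\frac{W_t}{32L}\operatorname{diag}(1,\delta^2)$, and hence
$$\rho W_tv_0\le1/20 .$$
Since $|V_{21}|\le\delta V_{11}$, we also have $|e_2^\top V^{-1}y_s|\le v_0$. Using $\lambda\le\rho W_t$ and (C.1),
$$m_0=-\tfrac12+\tfrac12\lambda v_0+\sum_sw_{s,t-1}(e_2^\top V^{-1}y_s)\varepsilon_s\le-\tfrac12+\tfrac1{20}.$$

Realize the policy with independent uniform variables $U_t$, so that it plays $e_2$ when $U_t\le p_t$. By Hoeffding's inequality, $\sum_sP_t(s)\mathbf 1\{U_s\le\rho\}\le2\rho$ with probability at least $1-T^{-4}$. Let $\mathcal E$ be the event that, for all $t\in\mathcal T'$, this bound holds, the bound on $m_0$ holds, and (C.1) holds with $c_s=\mathbf 1\{X_s=e_2\}$. Then $\mathbb P(\mathcal E)\ge1-5T^{-3}$.

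We show by induction that, on $\mathcal E$, the action $e_2$ is played only when $U_t\le\rho$. If this holds before round $t\in\mathcal T'$, the earlier plays of $e_2$ have mass $n_t\le2\rho$, and their weighted reward sum is $S\le1.01\rho W_t$. The full posterior mean and variance of the second coordinate then satisfy
$$m=\frac{m_0+v_0S}{1+v_0W_tn_t}\le-\frac14,\qquad v\le v_0\le\frac1{3\rho W_t}.$$
Since $t$ is in class 4, monotonicity gives $p_t(m,v)<\rho$. This completes the induction.

Each round of $\mathcal T'$ in which $e_2$ is not played costs $1/2$. Using $\rho^{7/2}\le B/T$, the regret is at least
$$c|\mathcal T'|\ge c\min\Big\{\frac TL,\ \frac{B}{\rho^{5/2}\sqrt L}\Big\}\ge\frac{c\rho T}{\sqrt L}.\qquad∎$$

## D REGRET GUARANTEE OF THE ALGORITHM

*Proof of Theorem 3.* Put $\xi_t=\sum_{s\le t}\gamma^{t-s}X_s\varepsilon_s$. By (1),
$$\Sigma_{t-1}^{-1}(\mu_{t-1}-\theta_t)=\xi_{t-1}-\theta_t+D_t,\qquad D_t=\sum_{s<t}\gamma^{t-1-s}X_sX_s^\top(\theta_s-\theta_t).\tag{D.1}$$
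This decomposition, the potential bound and the telescoping of the drift follow Wang et al. (2023) and Werge et al. (2026).

**Potential.** We have $\Sigma_t^{-1}\succeq\gamma(\Sigma_{t-1}^{-1}+X_tX_t^\top)$. Take log-determinants and sum over $t$. Use $\log(1+z)\ge z/2$ on $[0,1]$, together with $\log(1/\gamma)\le2/H$ and $\Sigma_T^{-1}\preceq(1+H)I$. This gives
$$\sum_{t=1}^T\|X_t\|^2_{\Sigma_{t-1}}\le\Lambda:=\frac{4dT}H+2d\log(1+H).\tag{D.2}$$

**Noise.** The noise $\varepsilon_t$ has conditional mean zero and conditional variance at most one. The matrix $\Sigma_t$ is determined before $\varepsilon_t$ is drawn, and $\Sigma_t\preceq\Sigma_{t-1}/\gamma$. Since $\xi_t=\gamma\xi_{t-1}+X_t\varepsilon_t$ and $\gamma\ge1/2$,
$$\mathbb E\|\xi_t\|^2_{\Sigma_t}\le\gamma\,\mathbb E\|\xi_{t-1}\|^2_{\Sigma_{t-1}}+2\,\mathbb E\|X_t\|^2_{\Sigma_{t-1}}.$$
Summing gives $\sum_{t\le T}\mathbb E\|\xi_t\|^2_{\Sigma_t}\le2H\Lambda$. So $\nu_t=1+\|\xi_{t-1}\|_{\Sigma_{t-1}}$ satisfies
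$$\sum_{t=1}^T\mathbb E\nu_t^2\le2T+4H\Lambda.\tag{D.3}$$

**Drift.** Write $D_t=\sum_{k<t}A_k(\theta_k-\theta_{k+1})$, where $A_k=\gamma^{t-1-k}G_k$. Since $0\preceq A_k\preceq\Sigma_{t-1}^{-1}$,
$$A_k\Sigma_{t-1}A_k\preceq A_k\preceq H\gamma^{t-1-k}I .$$
Hence $\alpha_t=\|D_t\|_{\Sigma_{t-1}}$ is at most $\sqrt H\sum_{k<t}\gamma^{(t-1-k)/2}\|\theta_k-\theta_{k+1}\|$. Summing over $t$,
$$\sum_{t=1}^T\alpha_t\le\frac{\sqrt H\,B}{1-\sqrt\gamma}\le2H^{3/2}B.\tag{D.4}$$

**Regret.** By (D.1), $\psi_t=\|\mu_{t-1}-\theta_t\|_{\Sigma_{t-1}^{-1}}$ is at most $\nu_t+\alpha_t$. Put $u_t=\|X_t\|_{\Sigma_{t-1}}$ and $u_t^*=\|X_t^*\|_{\Sigma_{t-1}}$. The selection rule and Cauchy–Schwarz give
$$\langle X_t^*-X_t,\theta_t\rangle\le\sqrt H\big(u_t^2-(u_t^*)^2\big)+\psi_t(u_t+u_t^*).$$
Apply $\psi z\le\sqrt Hz^2+\psi^2/(4\sqrt H)$ with $z=u_t$ and with $z=u_t^*$. The terms in $u_t^*$ cancel, leaving
$$\langle X_t^*-X_t,\theta_t\rangle\le2\sqrt Hu_t^2+\frac{\nu_t^2}{\sqrt H}+\frac{\alpha_t^2}{\sqrt H}.$$
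The left side is also at most $2$. We may therefore replace the last term by $\min\{2,\alpha_t^2/\sqrt H\}\le\sqrt2\,H^{-1/4}\alpha_t$. Summing and using (D.2)–(D.4),
$$\mathbb ER_T\le6\sqrt H\,\Lambda+\frac{2T}{\sqrt H}+2\sqrt2\,BH^{5/4}.$$
Substituting $\Lambda$ proves the theorem. ∎

*Proof of Corollary 1.* The lower bound is Theorem 1. If $B>T/d^{5/2}$, the minimum in the upper bound equals $T$, and $R_T\le2T$ suffices.

Otherwise $H=(dT/B)^{4/7}\ge d^2$. Since $B\ge1$, we also have $d\le T^{2/5}$, so $H\le T^{4/5}$ and $H\log(1+H)\le CT$. The middle term in Theorem 3 is thus at most a constant times the first. Finally,
$$dT/\sqrt H=BH^{5/4}=d^{5/7}B^{2/7}T^{5/7}.\qquad∎$$
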